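# The Price of Small Memory in Piecewise Linear Approximation for Learned Indexes: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learned indexes are built by scanning sorted keys and fitting an error-bounded piecewise linear approximation ($\epsilon$-PLA). Optimal fitting algorithms may keep a long convex hull in memory, while greedy ones keep a few words but can produce far too many segments. We determine the trade-off between these extremes, without relaxing $\epsilon$. For $n$ keys from a universe of size $U$ and every fixed $\rho\ge1$, staying within $\rho$ times the minimum segment count in one pass takes $\widetilde\Theta(\min\{n,(\epsilon U)^{1/(2\lfloor\rho\rfloor+1)}\})$ bits. With $O(1)$ words, the best possible ratio is $(\frac12+o(1))\log(\epsilon U)/\log\log U$. One deterministic linear-time algorithm, ZoomPLA, attains both bounds. The lower bounds hold for all randomized streaming algorithms, and the second remains $\Omega(\log U/\log\log U)$ with polylogarithmically many passes.

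## I. Introduction

A *learned index* [2] replaces part of a search tree by a model that predicts the rank of a key. In the PGM-Index [3] and FITing-Tree [4], this model is an $\epsilon$-PLA: a sequence of line segments that predicts every rank to within $\epsilon$. The error bound fixes the cost of the final search, and the segment count fixes the size of the index.

Fitting algorithms form two families. ❶ **Optimal algorithms**, beginning with O'Rourke's [5], minimize the segment count using $O(n)$ words. ❷ **Greedy algorithms**, such as SwingFilter [6] and GreedyPLA [7], force each segment through a pivot and use $O(1)$ words.

Qin et al. [1] compared the two families inside learned indexes and measured a gap of at most about $1.4$ in segment count. For random keys, Chen and Zhang [9] have since found the exact asymptotic constants for both. These results describe particular algorithms on particular data. They leave open the question behind the comparison: ***How much memory does a fitting algorithm need to stay close to the minimum segment count on every key set?***

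We answer this question for all algorithms (Table I). The memory requirement is a staircase in the approximation ratio. Every fixed ratio below $2$ costs essentially as much as exact optimality, and the exponent drops at each integer. For $U=2^{64}$ and $\epsilon=64$, the leading term $(\epsilon U)^{1/(2r+1)}$ is about $2^{23}$, $2^{14}$ and $2^{10}$ for ratios $r=1,2,3$.

**Table I.** Worst-case guarantees for one-pass fitting. The notation $\widetilde\Theta$ hides powers of $\log U$. Section V gives the parameter ranges.

| Work | Memory | Error | Ratio to the minimum count |
|---|---|---|---|
| Optimal [5] | $O(n)$ words | $\epsilon$ | $1$ |
| Greedy [6], [7] | $O(1)$ words | $\epsilon$ | $\Omega(n/\epsilon)$ |
| Approximate hulls [10] | small for fixed $\theta$ | $(1+\theta)\epsilon$ | $1$ |
| **Ours (tight)** | $\widetilde\Theta(\min\{n,(\epsilon U)^{1/(2\lfloor\rho\rfloor+1)}\})$ bits | $\epsilon$ | any fixed $\rho$ |
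| **Ours (tight)** | $O(1)$ words | $\epsilon$ | $(\frac12+o(1))\frac{\log(\epsilon U)}{\log\log U}$ |

Our contributions are the following.

- **C1:** We design ZoomPLA. When its small sketch fails, the failure locates a narrow window through which every feasible line must pass. With $S$ bits, this window shrinks by a factor of nearly $S^2$ each time.
- **C2:** We construct integer key sets on which any $S$-bit algorithm must pay one segment for each such factor of $S^2$.
- **C3:** From **C1** and **C2** we obtain the exact memory exponent for every constant ratio, and the exact leading constant of the ratio for small memory.

Section II fixes the model. Sections III and IV prove the upper and lower bounds, and Section V combines them. Section VI reviews related work, and Section VII concludes.

## II. Preliminaries

Logarithms are to base $2$. The input consists of integer keys $0\le k_1<\dots<k_n<U$, and $\epsilon$ is an integer with $1\le\epsilon\le n$. A word has $\Theta(\log U)$ bits.

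### A. Error-bounded Piecewise Linear Approximation

**Definition 1 ($\epsilon$-PLA).** A line $\ell$ *covers* key $i$ if $|\ell(k_i)-i|\le\epsilon$. A *record* is an interval of indexes together with a line. It is a *segment* if the line covers every key in the interval. An $\epsilon$-PLA is a list of segments whose intervals partition $\{1,\dots,n\}$. We write $\mathrm{OPT}$ for the minimum number of segments.

A horizontal line covers any $2\epsilon+1$ consecutive keys. A line that covers more consecutive keys has positive slope.

### B. Streaming Fitting Algorithms

**Definition 2 (Memory and Ratio).** A *$p$-pass, $S$-bit algorithm* reads the keys in increasing order $p$ times, retains at most $S\ge1$ bits between keys, and appends records to a write-only output. It has *ratio* $\rho$ if, on every input, with probability at least $2/3$ its output is an $\epsilon$-PLA with at most $\rho\cdot\mathrm{OPT}$ segments.

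In the lower bound, the algorithm is given $n$, $U$, $\epsilon$, the current index and a random string for free. Its computation is unrestricted, and it may emit records at any time and in any order. In the upper bound, all working memory is counted.

### C. Limitations of Existing Algorithms

We use the greedy algorithms as described in [1]. SwingFilter pivots at the first point of a segment, and GreedyPLA at the midpoint of the first two. Each extends the segment while some line through the pivot covers it.

**Proposition 3.** There are inputs with $\mathrm{OPT}=1$ on which both greedy algorithms emit $\lceil n/(2\epsilon+1)\rceil$ segments. There are also inputs on which SwingFilter emits one segment, but emits $\Omega(n/\epsilon)$ segments when run separately on the two halves.

*Proof.* Let $b=2\epsilon+1$. Take the clusters of keys $\{6bc+t:|t|\le\epsilon\}$ for $c=1,2,\dots$. The line of slope $1/6$ through the cluster centers covers all keys.

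Suppose a greedy segment starts at the first key of a cluster, so that its pivot has offset $o\in\{0,\frac12\}$. Slope $1$ covers the cluster. The last key of the cluster forces a slope of at least $(\epsilon-o)/(2\epsilon-o)\ge1/3$. The next key forces a slope of at most $(b+\epsilon-o)/(6b-o)<1/3$. Hence each segment is exactly one cluster.

Now delete the first $\epsilon$ keys. SwingFilter pivots at a center and emits one segment. Choose the input length so that the second half begins at the first key of a cluster. The previous paragraph applies to that half. ∎

**Remarks.** Unbounded ratios were already known for related greedy methods [4], [11]. The second statement shows that the additive bound of [1] for multi-threaded optimal fitting does not extend to greedy fitting in the worst case, as was suggested there.

## III. Upper Bound: The ZoomPLA Algorithm

The construction has three steps.

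❶ Sections III-A and III-B build a small sketch of the feasible lines through a given window.

❷ Section III-C turns a failure of the sketch into a much smaller window.

❸ Section III-D assembles the algorithm and counts its segments.

Fix an integer $M\ge1$ and powers of two $K,m$ with $32K\le m^2$ and $m\le U^{O(1)}$. Put
$$\eta=m^{-2},\qquad Q=\frac{m^2}{16K}\ge2 .$$

### A. Windows and Feasible Polygons

A *window* is a triple $(x_0,w,h)$ with $x_0\ge0$ an integer and $0<h\le2\epsilon$. A line *passes through* it if $w\le\ell(x_0)\le w+h$. While a window is in use, we move the origin to $(x_0,w)$ and put $\delta=\eta h$. A key $k_i>x_0$ becomes the point $(x,y)=(k_i-x_0,i-w)$. Its *class* is $\lfloor\log x\rfloor$.

Identify the line $\ell(x)=\alpha x+\beta$ with the point $(\alpha,\beta)$. An *upper constraint* at $(x,y)$ is the half-plane $\ell(x)\le y$, and a *lower constraint* is $\ell(x)\ge y$. We call $x$ its *abscissa*. Its boundary has slope $-x$ in the $(\alpha,\beta)$-plane. The window is the strip $0\le\beta\le h$, given by two constraints of abscissa $0$.

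Let $P$ be the intersection of this strip with some constraints of positive abscissa. Suppose $P$ is bounded and has nonempty interior. Its boundary consists of an upper and a lower chain, which meet at the leftmost vertex $\ell^-$ and the rightmost vertex $\ell^+$. We use three elementary facts, the first two of which underlie [5].

- **F1.** At $\ell^-$, the upper edge has a smaller abscissa than the lower edge. At $\ell^+$, it has a larger one.
- **F2.** If $\tilde x$ is at least every abscissa, then $\ell(\tilde x)$ is nondecreasing from left to right along both chains. Its range on $P$ is therefore $[\ell^-(\tilde x),\ell^+(\tilde x)]$. Adding a constraint at $\tilde x$ changes only the ends of the chains and takes $O(1)$ amortized time.
- **F3.** If an upper edge comes from a constraint at $(x,y)$, then $\ell^+(x)\le y\le\ell^+(x)+h$. For a lower edge, $\ell^-(x)-h\le y\le\ell^-(x)$.

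For F3, take $\ell\in P$ with $\ell(x)=y$. Its slope is at most that of $\ell^+$, and their intercepts differ by at most $h$. The lower case is symmetric.

### B. Rounding and Thinning

For a key at $(x,y)$, obtain $\tilde x$ by zeroing all but the leading $2\log m+1$ bits of $x$. This map is monotone and preserves the class, and $\lambda=\tilde x/x$ lies in $(1-\eta,1]$. The *rounded constraints* of the key are $y^-\le\ell(\tilde x)\le y^+$, where
$$y^+=\delta\left\lfloor\frac{\lambda(y+\epsilon)}{\delta}\right\rfloor-2K\delta,\qquad
y^-=\delta\left\lceil\frac{\lambda(y-\epsilon)}{\delta}\right\rceil+2K\delta .$$
Since $\delta\le2\epsilon\eta$, we have $y^+-y^-\ge2\epsilon(1-\eta-6K\eta)>0$.

**Lemma 4 (Rounding).** Let $\ell$ pass through the window.

(a) If $\ell$ violates each rounded constraint of a key by at most $K\delta$, then it covers the key.

(b) If $\ell$ covers the key, then it violates each rounded constraint by at most $4K\delta$.

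*Proof.* We have $\ell(\tilde x)=\lambda\ell(x)+(1-\lambda)\beta$ and $0\le(1-\lambda)\beta\le\delta$. In (a), this gives
$$\lambda(y-\epsilon)\le y^--K\delta-\delta\le\lambda\ell(x)\le y^++K\delta\le\lambda(y+\epsilon).$$
In (b), it gives $y^--(2K+1)\delta\le\ell(\tilde x)\le y^++(2K+2)\delta$. ∎

Rounding shortens each constraint. We must also delete constraints, without letting the error grow with the number of deletions. The following rule is a parabolic version of Dudley's nearest-point construction [12], whose use for coresets and streams is known [13].

Consider the class with abscissas in $[D,2D)$. Put $c=D^2/h$ and call the multiples of $h/(mD)$ *sites*. For each site $a$, the concave function
$$\Phi_a(\alpha,\beta)=\beta-c(\alpha-a)^2$$
has a unique maximizer on $P$, which lies on the upper chain.

The upper edges of the class are consecutive. To *thin* them, keep the first, the last, and each edge that contains the maximizer for some site, endpoints included. Delete the constraints of the other edges of the class. The lower chain is thinned in the same way after the reflection $(\alpha,\beta)\mapsto(-\alpha,h-\beta)$.

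**Lemma 5 (Thinning).**

(a) Thinning a chain takes time linear in its number of edges of the class, and leaves at most $4m$ of them.

(b) Consider any sequence of constraint insertions and thinnings with the same $D$. If all of $P$ satisfies some constraint, stored or not, at one moment, then every line of $P$ violates it by at most $\delta$ at every later moment of the sequence.

*Proof.* By symmetry we treat upper constraints.

(a) Take an edge of the class other than the first and the last. Let $[\alpha_1,\alpha_2]$ be its $\alpha$-range, and let $x_l,x_r$ be the abscissas of its left and right neighbors. By the first-order condition, it contains the maximizer of $\Phi_a$ exactly when
$$a\in\left[\alpha_1+\frac{x_l}{2c},\ \alpha_2+\frac{x_r}{2c}\right].$$
One can test in constant time whether this interval contains a site.

The edges of the class have slope at most $-D$ and lie in a strip of height $h$, so their total $\alpha$-range has length at most $h/D$. All the intervals above therefore lie in one interval of length $h/D+D/(2c)=3h/(2D)$. It contains at most $3m/2+1$ sites, and each site keeps at most two edges. At most $3m+4\le4m$ edges remain.

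(b) We claim that $\max_P\Phi_a$ never increases. Insertions only shrink $P$. In a thinning, every deleted constraint is slack at the maximizer of $\Phi_a$. For upper edges this is the rule itself. A deleted lower edge has lower edges on both sides, so it is disjoint from the upper chain. The maximizer thus remains a local maximizer, and by concavity a global one. This proves the claim.

Suppose all of $P$ satisfies $\ell(x)\le y$ at some moment. The maximum of $\Phi_a$ on this half-plane is $y-ax+x^2/(4c)$. Hence every later $(\alpha,\beta)\in P$ and every site $a$ satisfy
$$\alpha x+\beta-y\le c(\alpha-a)^2+(\alpha-a)x+\frac{x^2}{4c}=c\left(\alpha+\frac{x}{2c}-a\right)^2 .$$
For the site nearest to $\alpha+x/(2c)$, the right side is at most $c\,(h/(2mD))^2=\delta/4$. ∎

### C. Shrinking the Window

Suppose $P$ is defined by the window and by some rounded constraints of earlier keys. A new key at $(x,y)$ is *rejected* if $\ell^-(\tilde x)\ge y^+$ or $\ell^+(\tilde x)\le y^-$. Otherwise, by F2, adding its rounded constraints leaves a polygon with nonempty interior. No key is rejected when $P$ is the whole strip.

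**Lemma 6 (Zooming).** When a key at $(x,y)$ is rejected, one can compute in constant time a new window of height $h/Q$, at an integer abscissa $x'$ with $0\le x'\le(1-\eta)x$. Every line that passes through the old window and covers both the earlier keys and the rejected key passes through the new window.

*Proof.* Suppose $\ell^-(\tilde x)\ge y^+$. The other case is symmetric. By F1, $\ell^-$ is the meeting point of an upper edge of abscissa $x_1$ and a lower edge of abscissa $x_2$, where $x_1<x_2\le\tilde x$. Also $x_2\le x-1$, since $x_2$ comes from an earlier key.

Let $\ell$ be a line as in the statement and put $f=\ell-\ell^-$. Lemma 4(b) gives
$$f(x_1)\le4K\delta,\qquad f(x_2)\ge-4K\delta,\qquad f(\tilde x)\le4K\delta .$$
If $x_1=0$, the first inequality follows from the window instead. Since $f$ is affine, $|f(x_2)|\le4K\delta$. Moreover $|f(0)|\le h$.

Set $x'=x_2-\lfloor\eta x_2\rfloor$. Interpolating between $0$ and $x_2$ gives $|f(x')|\le4K\delta+\eta h\le5K\delta$. So $\ell$ passes through the window at $x'$ with lower end $\delta\lfloor\ell^-(x')/\delta\rfloor-5K\delta$ and height $16K\delta=h/Q$.

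Finally, $x_2$ and $1/\eta$ are integers, so $\lfloor\eta x_2\rfloor\ge\eta x_2-(1-\eta)$. Therefore $x-x'\ge\eta x+(1-\eta)(x-x_2-1)\ge\eta x$. ∎

### D. The Algorithm and Its Guarantee

ZoomPLA divides the keys into *epochs*, and each epoch into *stages*. A stage has one window and produces one segment. It is *exact* if $hU\le M^3$ and *rounded* otherwise. Exact stages use the true constraints $y-\epsilon\le\ell(x)\le y+\epsilon$, and rounded stages use the rounded ones. Redundant constraints are discarded. There are three basic operations.

- *Open an epoch at $i$:* start a stage containing key $i$, with window $(k_i,i-\epsilon,2\epsilon)$ and $P$ equal to the strip.
- *Open a stage at $i$:* reset $P$ to the strip of the given window and add the constraints of key $i$.
- *Emit:* output the interval of the current stage with any line of $P$.

In a rounded stage, we thin a chain whenever it has $8m$ edges of the current class. We also thin both chains of that class just before processing a key of a new class.

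**Algorithm 1: ZoomPLA**

```
open an epoch at 1
for i = 2, ..., n:
    if the stage is exact:
        if some line of P covers key i: add its constraints
        else: emit; open an epoch at i
    else if key i would start a (K+1)-th class in this stage:
        emit; open a stage at i with the same window        (overflow)
    else if key i is rejected:
        emit; open a stage at i with the window of Lemma 6  (zoom)
    else: add the rounded constraints of key i
emit
```

**Theorem 7 (Guarantee of ZoomPLA).** Let $Z\ge0$ be the least integer with $2\epsilon U\le M^3Q^Z$. Put $V=0$ if $K\ge\log U$, and $V=(\log U+2Z\log m)/K$ otherwise. ZoomPLA outputs an $\epsilon$-PLA with at most $(Z+V+1)\,\mathrm{OPT}$ segments. It uses one pass, $O(n)$ word operations, and
$$O\big(Km(\log m+\log\log U)+M\log U\big)\ \text{bits}.$$

*Proof.* **Validity.** The first key of an epoch is covered by every line through its window. Exact stages are valid by construction. A rounded stage has at most $K$ classes. Applying Lemma 5(b) once per class shows that every line of $P$ violates each rounded constraint of the stage by at most $K\delta$. By Lemma 4(a), it covers all keys of the stage.

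**Number of epochs.** The following invariant holds by Lemma 6 and induction: every line that covers the epoch up to and including the first key of the current stage passes through the current window.

Hence, when an exact stage fails at key $i$, no line covers the epoch together with key $i$. Every $\epsilon$-PLA thus has a segment ending inside each epoch. There are at most $\mathrm{OPT}$ epochs.

**Stages per epoch.** The height starts at $2\epsilon$ and each zoom divides it by $Q$, so there are at most $Z$ zooms. The class of the current key lies in $[0,\log U)$. It decreases only at a zoom, and then by at most $2\log m$, by Lemma 6. A stage ending in an overflow raises it by at least $K$. So there are at most $V$ overflows and at most $Z+V+1$ stages.

**Memory in a rounded stage.** There are $O(Km)$ edges. We store the window, $\ell^-$ and $\ell^+$ exactly. They are described by rationals of $O(\log U)$ bits, because $\delta$ is always $2\epsilon$ divided by a power of two of size $U^{O(1)}$.

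For an edge with constraint point $(\tilde x,\tilde y)$, we store $\tilde x$ in floating-point form and the integer $\tilde y/\delta$ modulo $m^2+1$. This takes $O(\log m+\log\log U)$ bits. By F3, the lines $\ell^\pm$ confine $\tilde y/\delta$ to at most $m^2+1$ consecutive integers, so $\tilde y$ can be recovered in constant time. During an update we decode with the old $\ell^\pm$. No stored residue needs to be rewritten when $\ell^\pm$ change.

**Memory in an exact stage.** If $P$ is a point or a line segment, $O(1)$ words suffice. Otherwise, consider the lattice points $(k_i,i+\epsilon)$ that define its upper edges. A line in the relative interior of an edge passes through the corresponding point and strictly below the others. So these points are in strictly convex position. By F3, they lie in a parallelogram of area at most $hU\le M^3$.

A convex lattice polygon of area $A>0$ has $O(A^{1/3})$ vertices, by Andrews' theorem [14]. Hence there are $O(M)$ upper edges, and likewise $O(M)$ lower edges.

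**Time.** Insertions take constant amortized time by F2. A thinning at size $8m$ deletes at least half of the edges it scans. A thinning at the end of a class is charged to the keys of that class. ∎

**Remarks.** The proof uses only that the ranks are integers. It applies to any time series with increasing integer times in $[0,U)$ and integer values of size $U^{O(1)}$. The case $Z=0$ is simply O'Rourke's algorithm analyzed with Andrews' theorem.

## IV. Lower Bound on Memory

Fix $0<\gamma\le1/100$ and integers $R,p,S\ge1$. In this section, put
$$s=pS,\qquad m=\left\lceil\frac{100s}{\gamma}\right\rceil,\qquad B=\left\lceil\frac{20(1+(p-1)S)}{\gamma^2}\right\rceil,\qquad T=BR .$$
We assume that
$$U\ge100n,\qquad n\ge10^4BR(m+\epsilon),\qquad \epsilon U\ge\frac{BR^2}{\gamma}\,(10^4m)^{2R+1}.\tag{1}$$
We will show that the ratio must be nearly $R+1$.

❶ Section IV-A builds *phases*. Each hides $m$ bits along a parabola and then selects a tangent. One segment can span the phase only if the bit at that tangent is $0$.

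❷ Section IV-B shows that $R$ phases, at scales decreasing by a factor $\Theta(m^2)$, fit along a single line on integer keys.

❸ Section IV-C shows that an algorithm that has forgotten the bits must cut almost every phase.

### A. The Hard Key Sets

We exchange the axes. If $\ell$ has positive slope and $L=\ell^{-1}$, then $\ell$ covers key $i$ exactly when
$$L(i-\epsilon)\le k_i\le L(i+\epsilon).\tag{2}$$
In that case we also say that $L$ covers the key.

**Blocks and phases.** Put $N=\lfloor n/(B(R+1))\rfloor$, $\Delta=N/(6m)$ and $G=\lfloor U/(4n)\rfloor$. By (1), we have $N\ge100\epsilon$, $\Delta\ge20$ and $G\ge25$.

Divide the indexes into $B$ *blocks*. Each consists of $R$ *phases* of $N$ indexes, followed by $N$ *idle* indexes. Any leftover indexes come last. For parameters $\xi_0,\xi_1\in[0,1)$, let $g=G+\xi_1$. Block $b\in\{0,\dots,B-1\}$ has the base line
$$L_1(t)=gt+\xi_0+10\epsilon Gb$$
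and the *default keys* $d_i=\lfloor L_1(i)\rfloor$. Leftover indexes receive default keys from the last base line.

Each phase has a vector $z\in\{0,1\}^m$ and a query $j\in\{1,\dots,m\}$. It is a *trap* if $z_j=1$. If the phase occupies $(t_0,t_0+N]$, its local coordinate is $\tau=(t-t_0)/\Delta-m$, which ranges over $(-m,5m]$ within the phase.

Let $\phi_j(\tau)=2j\tau-j^2$ be the tangent to $\tau^2$ at $j$. For the $\nu$-th phase of a block, define
$$u_\nu=\frac{\epsilon G}{100m^2R\,(1000m^2)^{\nu-1}},\qquad L_{\nu+1}(t)=L_\nu(t)+u_\nu\,\phi_j(\tau).$$
The *height* of a point $(t,v)$ in this phase is $(v-L_\nu(t))/u_\nu$. Its *excess* is its height minus $\phi_j(\tau)$, that is, $(v-L_{\nu+1}(t))/u_\nu$.

**Marks.** Each phase has the following target regions.

| Target | Range of $\tau$ | Vertical condition | Type |
|---|---|---|---|
| bit $a$, for $1\le a\le m$ | $[a,a+0.1]$ | height $-\,\tau^2+z_a\in[0.5,0.51]$ | upper |
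| first pin | $[2m,2m+0.1]$ | excess $\in[-0.05,-0.04]$ | lower |
| second pin | $[3m,3m+0.1]$ | excess $\in[0.04,0.05]$ | upper |
| third pin | $[4m,4m+0.1]$ | excess $\in[-0.05,-0.04]$ | lower |

In each target that contains an integer point, we choose the lexicographically first one as a *mark*. A line $L$ *respects* an upper mark $(t,v)$ if $L(t)\le v$, and a lower mark if $L(t)\ge v$.

A phase is *void* if one of four regions has no integer point: the three pin targets, and the target that bit $j$ has when $z_j=1$. Voidness depends only on $\xi_0,\xi_1$ and the queries.

**Keys.** An upper mark $(t,v)$ imposes the ceiling $v-(t+\epsilon-i)$ on each index $i$ in its *zone* $[t-3\epsilon,t+\epsilon]$. A lower mark imposes the floor $v+(i-t+\epsilon)$ on its zone $[t-\epsilon,t+3\epsilon]$. Since $m\Delta\ge16\epsilon$, all zones lie strictly inside their phase, and zones of different types are separated.

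Let $k_i$ be the minimum of $d_i$ and its ceilings, or the maximum of $d_i$ and its floors. Outside the zones, $k_i=d_i$.

The *split point* of a phase is $\tau=3m/2$. The bit zones lie before it, and their keys depend only on $z$ and earlier queries. The pin zones lie after it, and their keys depend only on queries.

### B. Geometry of the Construction

Say that a record *spans* a phase if its interval contains the phase.

**Lemma 8 (Hard Key Sets).** The keys are strictly increasing integers in $[0,U)$. Moreover:

(a) $\mathrm{OPT}\le B+1+3\cdot\#\{\text{traps}\}$.

(b) Every $\epsilon$-PLA has at least $B+\#\{\text{phases that no segment spans}\}$ segments.

(c) If a segment spans a non-void phase, then the phase is not a trap. The inverse of the segment's line, written as height against $\tau$, has slope in $(2j-1,2j+1)$.

*Proof.* Within distance $N$ of a block, each of its local coordinates satisfies $|\tau|\le18mR$, so $|\phi_j(\tau)|\le37m^2R$. Marks have height at most $9m^2$ in absolute value. Summing over the phases shows that, in this range,
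$$\text{all lines }L_\nu\text{ and all marks are within }47m^2Ru_1\le\epsilon G/2\text{ of }L_1.\tag{3}$$

By (3), a ceiling is at least $d_i$ at the left end of its zone, and a floor is at most $d_i$ at the right end of its zone. Ceilings, floors and default keys all increase by at least $1$ per index. Removing a ceiling or introducing a floor can only raise a key. So the keys increase strictly. The first and last keys are default keys, and they lie in $[0,2Gn]\subset[0,U)$.

(a) The mark of bit $a$ has excess in $(\tau-j)^2-z_a+[0.5,0.51]$. This is at least $0.31$ unless $a=j$ and $z_j=1$. In that case it is at most $-0.48$, and we call the mark a *trap mark*. Thus $L_{\nu+1}$ respects all other marks of phase $\nu$, including the pins, with margin at least $0.04u_\nu$.

Let $L=L_{R+1}$. On phase $\nu$, the local coordinate of phase $\nu+d$ is at most $7md$ in absolute value. Hence on phase $\nu$,
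$$|L-L_{\nu+1}|\le u_\nu\sum_{d\ge1}\frac{15m^2d}{(1000m^2)^d}\le0.02u_\nu .$$
So $L$ respects all marks of the block except trap marks.

By (3), $L$ has slope at least $1$, and $L(i-\epsilon)\le d_i\le L(i+\epsilon)$ throughout the block. The ceiling of a respected mark is at least $L(t)-(t+\epsilon-i)\ge L(i-\epsilon)$. Symmetrically, every floor is at most $L(i+\epsilon)$. By (2), $L$ covers the block outside the zones of trap marks.

Each such zone has $4\epsilon+1$ keys. It costs two horizontal segments and splits one segment in two. The leftover keys need at most one more segment.

(b) Let $i$ be the last index of a block other than the last block. Suppose a line $L$ of slope $g'$ covers keys $i-4\epsilon,\dots,i+1$, all of which are default keys. By (2), $2\epsilon g'\le k_i-k_{i-4\epsilon}\le4\epsilon g+1$, so $g'\le3G$. Then $k_{i+1}-k_i\le(2\epsilon+1)g'\le9\epsilon G$. This contradicts the jump of $10\epsilon G$ between base lines.

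Hence a segment ends among the idle indexes of each of the first $B-1$ blocks. Another ends at $n$, and another inside each unspanned phase.

(c) Since $N>2\epsilon+1$, the segment's line has positive slope. Let $L$ be its inverse. For an upper mark, (2) gives $L(t)\le k_{t+\epsilon}\le v$. For a lower mark, it gives $L(t)\ge k_{t-\epsilon}\ge v$. So $L$ respects every mark of the phase.

The excess of $L$ is an affine function of $\tau$. At the three pins it is, in order, at least $-0.05$, at most $0.05$ and at least $-0.05$. Its slope is therefore at most $0.11/m$ in absolute value, which proves the slope statement.

Every bit mark lies within distance $2m$ of the first pin in the coordinate $\tau$. There the excess of $L$ is at least $-0.05-0.22>-0.48$. So $L$ cannot respect a trap mark. ∎

In late phases, $u_\nu$ may be far smaller than $1$. A random base line nevertheless makes most targets contain integer points.

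**Lemma 9 (Few Void Phases).** There are $\xi_0,\xi_1$ such that, for independent uniform queries, the expected number of void phases is at most $\gamma T/20$.

*Proof.* Fix the queries and draw $\xi_0,\xi_1$ independently and uniformly. A target consists of the points $(t,v)$ with $t$ in an interval of length $\Delta/10$ and
$$v-\xi_1t-\xi_0-\psi(t)\in[0,H].$$
Here $H=u_\nu/100$, and neither $\psi$ nor the interval depends on $\xi_0,\xi_1$. The interval contains $W\ge\Delta/20$ integers.

If $H\ge1$, the target contains an integer point. Suppose $H<1$. The values $\xi_1t+\xi_0$ modulo $1$, over integers $t$, are uniform and pairwise independent. The number of integer points therefore has mean $WH$ and variance at most $WH$. By Chebyshev's inequality, it is zero with probability at most $1/(WH)\le2000/(\Delta u_R)$.

Using $\Delta\ge n/(24BRm)$, $G\ge U/(8n)$ and (1), we get
$$\Delta u_R\ge\frac{\epsilon U}{19200\,BR^2m^3(1000m^2)^{R-1}}\ge\frac{10^6}{\gamma}.$$
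Each phase is thus void with probability at most $\gamma/20$. Average over the queries and fix a suitable pair $\xi_0,\xi_1$. ∎

### C. Forcing a Cut in Almost Every Phase

Fix $\xi_0,\xi_1$ as in Lemma 9 and put $q=\gamma/R$. Independently for each phase, draw $j$ uniformly, set $z_j=1$ with probability $q$, and let the other bits be independent and fair. Traps are then too rare to raise $\mathrm{OPT}$ much, but too frequent to ignore.

The next proof starts from the usual entropy argument for the Index problem (see [15]).

**Lemma 10 (Few Spanned Phases).** Consider a deterministic one-pass algorithm with $s$ bits. The probability that it outputs an $\epsilon$-PLA spanning at least $2\gamma T$ non-void phases is at most $2\cdot2^{-\gamma^2B/4}$.

*Proof.* Fix a phase and condition on all earlier phases. The memory state at its split point is a function $\sigma(z)$. We define two events.

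- The phase is *exposed* if fewer than a quarter of the vectors $z'$ with $\sigma(z')=\sigma(z)$ have $z'_j=1$.
- The phase is *guessed* if a record spanning it is emitted before the split point, and the first such record has an invertible line satisfying the slope condition of Lemma 8(c).

Suppose for a moment that $z$ is uniform and independent of $j$. Writing $\mathsf H$ for Shannon entropy, subadditivity gives
$$\sum_{a=1}^m\big(1-\mathsf H(z_a\mid\sigma)\big)\le m-\mathsf H(z\mid\sigma)\le s .$$
A bit with mean below $1/4$ has entropy below $5/6$. So the phase is exposed with probability at most $6s/m$. A record emitted before the split point does not depend on $j$ and matches at most one value of $j$. So the phase is guessed with probability at most $1/m$.

The true law of $(z,j)$ has density at most $2$ with respect to this uniform law. Hence, given the earlier phases, the phase is exposed or guessed with probability at most $14s/m\le0.14\gamma$. With $d=\lceil\gamma T\rceil$, it follows that
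$$\Pr[\text{at least }\gamma T\text{ phases are exposed or guessed}]\le\binom Td(0.14\gamma)^d\le(0.14e)^d\le2^{-\gamma T}.\tag{4}$$

Now condition instead on all queries and on the states at all split points. Given the queries, the state at a split point is a function of the state at the previous split point and of the current vector $z$. The conditioning thus restricts each vector $z$ separately, to one fiber of its function $\sigma$. In particular, the vectors remain independent.

The conditioning also determines which phases are exposed and which are void. In an unexposed phase, a fraction $f\ge1/4$ of the fiber has $z_j=1$. The phase is therefore a trap with conditional probability
$$\frac{qf}{qf+(1-q)(1-f)}\ge\frac q4 .$$

Call a phase *risked* if it is unexposed, non-void, and spanned by a record emitted after its split point. Under the conditioning, this event depends only on the vectors of *later* phases. Reveal the vectors from the last phase to the first. We then know whether a phase is risked before we see its vector. Consequently,
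$$\Pr[\text{at least }\gamma T\text{ phases are risked and none of them is a trap}]\le(1-q/4)^{\gamma T}\le e^{-\gamma^2B/4}.\tag{5}$$

Suppose the output is an $\epsilon$-PLA. By Lemma 8(c), no risked phase is a trap, and every spanned non-void phase is exposed, guessed or risked. If there are at least $2\gamma T$ spanned non-void phases, then the event in (4) or the event in (5) occurs. Each has probability at most $2^{-\gamma^2B/4}$. ∎

**Theorem 11 (Lower Bound for Arbitrary Algorithms).** Under (1), every $p$-pass, $S$-bit algorithm has ratio $\rho\ge(1-64\gamma)(R+1)$.

*Proof.* Fix the random string so that the algorithm succeeds with probability at least $2/3$ on our input distribution.

There are $2^{(p-1)S}$ choices for the states at the start of passes $2,\dots,p$. For each choice, running all passes side by side gives a one-pass algorithm with $s$ bits. On every input, one of these choices reproduces the true output, up to order. By Lemma 10, the true output is an $\epsilon$-PLA spanning at least $2\gamma T$ non-void phases with probability at most
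$$2^{(p-1)S}\cdot2\cdot2^{-\gamma^2B/4}\le\frac1{16}.$$

By Markov's inequality, there are at least $\gamma T$ void phases with probability at most $1/20$. The expected number of traps is $\gamma B$, so there are at least $20\gamma B$ traps with probability at most $1/20$.

Hence there is an input on which the algorithm succeeds and none of these three events occurs. On that input, Lemma 8 gives
$$B+(1-3\gamma)BR\le\rho\cdot\mathrm{OPT}\le\rho\,(B+1+60\gamma B)\le\rho\,(1+61\gamma)B .$$
The theorem follows, since $(1-3\gamma)/(1+61\gamma)\ge1-64\gamma$. ∎

## V. Tight Memory–Size Trade-offs

### A. Constant Ratio

**Theorem 12 (Memory for a Fixed Ratio).** Fix a real $\rho\ge1$ and let $r=\lfloor\rho\rfloor$. There is a constant $C_\rho$ such that the following holds whenever $C_\rho\epsilon\le n\le U/100$. With
$$X=\min\{n,(\epsilon U)^{1/(2r+1)}\},$$
every one-pass algorithm of ratio $\rho$ uses $\Omega_\rho(X)$ bits. A deterministic one-pass algorithm achieves ratio $r$ in $O(n)$ time with $O(X\log^{5/2}U)$ bits.

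*Proof.* For the upper bound, let $Y=(2\epsilon U)^{1/(2r+1)}$. If $n\le Y$, use O'Rourke's algorithm. Otherwise take $M=\lceil Y\rceil$, and let $K$ and $m$ be the least powers of two with $K\ge\log U$ and $m^2\ge32KY^2$. Then $M^3Q^{r-1}\ge Y^{2r+1}=2\epsilon U$. In Theorem 7 we get $Z\le r-1$ and $V=0$, and the memory is $O(Y\log^{5/2}U)$ bits.

For the lower bound, take $p=1$ and $R=r$, and choose $\gamma\le1/100$ with $(1-64\gamma)(r+1)>\rho$. In Section IV we then have $B=O_\rho(1)$ and $m=O_\rho(S)$. By Theorem 11, the second or third inequality in (1) must fail.

Set $C_\rho=2\cdot10^4Br$. Failure of the second inequality gives $m=\Omega_\rho(n)$. Failure of the third gives $m=\Omega_\rho((\epsilon U)^{1/(2r+1)})$. ∎

### B. Small Memory

**Theorem 13 (Ratio for a Given Memory).** There is an absolute constant $C$ such that the following holds. If $S\ge C\log U$ and $\epsilon S^4\le n\le U/100$, then the best ratio of a one-pass, $S$-bit algorithm is
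$$\left(1\pm O\!\left(\frac{\log\log S}{\log S}\right)\right)\frac{\log(\epsilon U)}{2\log S}\pm O(1).$$
ZoomPLA attains this bound. The lower bound also holds for $p$ passes, with $pS$ in place of $S$ throughout.

*Proof.* For the upper bound, take $M=1$, $K=\Theta(\log^2S)$ and $m=\Theta(S/\log^3S)$. With a small enough constant in $m$ and a large enough $C$, Theorem 7 uses at most $S$ bits. We have $\log Q=2\log S-O(\log\log S)$ and $Z\le1+\log(2\epsilon U)/\log Q$. The term $V=O(\log U/\log^2S+Z/\log S)$ is absorbed by the error terms.

For the lower bound, let $s=pS$ and $\gamma=1/(100\log s)$. In Section IV we then have $m=\Theta(s\log s)$ and $B=O(s\log^2s)$. Let $R$ be the largest integer with
$$\epsilon U\ge Bs^2\gamma^{-1}(10^4m)^{2R+1}.$$
Then
$$R\ge\frac{\log(\epsilon U)}{2\log s+O(\log\log s)}-O(1).$$
If $R<1$, the claimed lower bound is trivial. Otherwise $R\le\log(\epsilon U)\le s$, which gives the third inequality in (1). The second holds because $BR(m+\epsilon)=O(\epsilon s^3\log^3s)$, while $n\ge\epsilon s^4$ and $s$ is large. Theorem 11 completes the proof. ∎

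**Remarks.** Taking $S=\Theta(\log U)$ gives the ratio $(\frac12+o(1))\log(\epsilon U)/\log\log U$ for $O(1)$ words. Polylogarithmic memory and polylogarithmically many passes improve it by at most a constant factor. The lower bounds already hold for dense keys, with $U=100n$.

### C. Extension to Greedy and Multi-threaded Construction

**Corollary 14.** Let $\rho$ be the ratio given by Theorem 7.

(a) Run separately on $t$ consecutive chunks, ZoomPLA emits at most $\rho(\mathrm{OPT}+t-1)$ segments.

(b) With $O(1)$ extra words, ZoomPLA can be combined with either greedy algorithm so that, on every input, it emits no more segments than the better of the two.

*Proof.* (a) As observed in [1], the optima of the chunks sum to at most $\mathrm{OPT}+t-1$.

(b) Run both algorithms side by side. Each closes a segment on reading the first key beyond it. Let $a$ be the first index not yet output. Wait until both have closed their segment containing $a$. Output the one that reaches further, restricted to start at $a$. Every output interval contains the end of a segment of each algorithm. ∎

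**Takeaways.** A few words suffice to replace the greedy worst-case ratio of $\Omega(n/\epsilon)$ by $O(\log U/\log\log U)$, without adding a segment on any input. A constant ratio requires polynomial memory.

## VI. Related Work

**Piecewise Linear Approximation.** O'Rourke [5] introduced the feasible polygon, and [6], [7] give further optimal and greedy algorithms. Luo et al. [18] study representations that mix connected and disconnected pieces. The closest small-space work is that of Buragohain, Shrivastava and Suri [10], who use approximate hulls and relax the error by a factor $1+\theta$. Running such a method at error $\epsilon/(1+\theta)$ restores validity, but its guarantee then refers to the optimum at the smaller error, which can be far larger. We know of no earlier memory–ratio trade-off at the same error bound.

**Learned Index Structures.** The coverage of a segment on random keys was studied in [8] and [1], and exact constants appear in [9]. Gæde et al. [19] maintain a nearly minimal segmentation under updates, using linear space. Croquevielle, Sokolovskii and Heinis [20] prove lower bounds relating query time to model size. Our bounds concern the memory used to construct the model.

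**Streaming Geometry.** Testing whether one segment suffices is a two-variable linear program. For such programs, a few extra passes reduce memory sharply [16], and communication lower bounds are known [17]. The single-phase gadget in Section IV is an Index reduction of the familiar kind. The new ingredients are the nesting of phases along one line on the integer lattice, and the argument that forces almost all cuts at once. Charging failures to the shrinkage of a feasible region is familiar from online learning [21]. Here the sketch makes each failure worth a factor of nearly $S^2$, which Theorem 11 shows is best possible.

## VII. Conclusion

We determined how the segment count of a one-pass $\epsilon$-PLA algorithm depends on its memory. Ratio $r$ costs $\widetilde\Theta(\min\{n,(\epsilon U)^{1/(2r+1)}\})$ bits, no fixed ratio below $r+1$ is substantially cheaper, and $O(1)$ words give ratio $(\frac12+o(1))\log(\epsilon U)/\log\log U$. These are worst-case results, and we have not tuned the constants or benchmarked ZoomPLA. The logarithmic factors in Theorem 12 and the exact memory exponent for several passes remain open.
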